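\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Circ}{\mathit{Circ}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Lft}{\mathrm{left}}
\newcommand{\Rgt}{\mathrm{right}}
\newcommand{\Fub}{\mathrm{Fub}}
\newcommand{\Ex}{\mathbb{E}}

\title{How Many Private Atoms Must a\\ Nonmonotonic Interpolant Keep?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A propositional theory that shares $k$ atoms with the rest of a knowledge
base can be replaced by its classical consequences in those atoms. Amir's
versions of this fact for circumscription and default logic have to keep
further symbols, such as all the minimized atoms, and their number is not
bounded in terms of $k$. We ask how many are really needed if the
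interpolant is to replace the theory in every context.
For propositional parallel circumscription, one can always name
$(1+o(1))\,k2^k$ formulae by new minimized atoms so that the classical
consequences in the shared and new atoms form such an interpolant. This
number is optimal in the worst case, which occurs when the shared atoms
vary. If the interpolant need not be the full set of consequences, the
worst case drops to $\Theta(2^k)$. Propositional default logic needs
exponentially fewer atoms. When the interpolant is itself a default theory
and $k$ is large, $k+\lceil\log_2k\rceil$ new atoms suffice, and
$k+\lceil\log_2(k-1)\rceil$ are sometimes necessary.
\end{abstract}

\section{Introduction}

In propositional logic, Craig's interpolation theorem \cite{Craig} holds in
a uniform form. If a theory $T$ meets the rest of a knowledge base only in a
set $\Sigma$ of atoms, then the consequences of $T$ in $\Sigma$ can take its
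place, whatever the rest says. The private atoms of $T$ disappear, however
many there were. This is what makes it possible to reason by passing
messages between the parts of a knowledge base \cite{AM}.

Amir \cite{Amir} gave interpolation theorems for nonmonotonic systems with
the same use in mind. For circumscription, he replaces $T$ in $T_1\cup T$ by
its consequences in the language of $T_1$, provided that this language
contains \emph{every} minimized atom and that the remaining atoms of $T$
vary. For default logic, his interpolant for the facts may use every atom of
the defaults, and his theorem for two default theories requires that the
conclusions of one do not feed back into the other.

He also shows that a minimized atom cannot simply be left out. In fact,
arbitrarily many may have to stay. Let $T$ say that $a$ holds iff an even
number of $p_1,\dots,p_r$ hold, minimize the $p_i$, and let $a$ vary. The
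circumscription entails $a$, but once any $p_i$ is dropped the remaining
classical consequences are tautologies. Yet this theory has little to say
about $a$: a single minimized atom, defined as the parity of the $p_i$, does
the work of all of them. This suggests our question. \emph{If $T$ shares $k$
atoms with its context, how many other atoms must an interpolant keep, when
we are free to choose them?}

We show that the number is bounded in terms of $k$ alone, and we determine
its growth for propositional circumscription and default logic. Throughout,
an interpolant has to replace $T$ in every context, and contexts may have
minimized atoms or defaults of their own.

For circumscription we first keep the form of Amir's interpolant. We name
some formulae by new atoms and take all classical consequences in the shared
and new atoms. Then
\[
2^k\,(k\pm O(\log k))
\]
new atoms are sufficient, and are necessary for some theory whose shared
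atoms vary (Theorems \ref{thm:upper} and \ref{thm:lower}). The lower bound
is our main result. It holds for every interpolant with no more models than
the given theory, and it exceeds by a factor of order $k$ what can be
obtained by counting theories. If we allow a weaker set of consequences,
then $2^{k+1}+O(k)$ atoms suffice, and $2^k\log_23-O(k)$ can be necessary
(Theorem \ref{thm:free}). Thus, unlike in classical logic, the strongest
consequence is not the most economical interpolant.

For default logic we let the interpolant be a default theory, and we put no
condition on how the two theories depend on each other. For large $k$, the
number of new atoms needed in the worst case is $k+\lceil\log_2k\rceil$,
except that it may be one less when $k-1$ is a power of two (Theorems
\ref{thm:dlupper} and \ref{thm:dllower}).

We count atoms only. The interpolants that we construct may be long, and we
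make no claim about the time needed to find them.

Several lines of work are close to ours. Costello \cite{Costello} and
Moinard \cite{Moinard} express preferential entailments as circumscriptions
in a larger vocabulary, and Moinard and Rolland \cite{MR} study the smallest
sets of formulae that yield a given formula circumscription. There a theory
is combined only with further facts. A context with minimized atoms of its
own can also detect the difference between strict and weak preference, and
our bounds turn on that difference. Wang et al.\ \cite{Wang} study
forgetting in circumscription, and Gabbay, Pearce and Valverde \cite{GPV}
study interpolation for answer sets. For logic programs it is known that
private atoms cannot always be removed if all contexts are to be respected
\cite{GKL}, and that the language can be extended to express their effect
\cite{Forks}. We know of no earlier bounds on the number of atoms that must
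remain in circumscription or default logic. Techniques that we borrow are
credited where they are used.

\section{Logical Preliminaries}

All theories are finite and propositional. We fix a set $\Sigma$ of $k\ge1$
\emph{shared atoms}, write $\Omega$ for the set of assignments to $\Sigma$,
and put $N=|\Omega|=2^k$. Logarithms are to base 2.

The signature of a theory consists of $\Sigma$ and a finite set of
\emph{private atoms}. Theories that are combined have disjoint sets of
private atoms. A model of a theory is an assignment to its signature, and
the restriction of a model to $\Sigma$ is its \emph{$\Sigma$-part}. Every
set of assignments is definable, so we often specify a formula or a theory
by giving its models. We write $Cn^L(T)$ for the classical consequences of
$T$ in the signature $L$. Its models are the restrictions to $L$ of the
models of $T$.

Let $c$ be the least integer with $\binom{c}{\lfloor c/2\rfloor}\ge2N$, so
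that $c=k+\frac12\log k+O(1)$. We fix distinct sets
$K_1,\dots,K_{2N}\subseteq\{1,\dots,c\}$ of size $\lfloor c/2\rfloor$. They
are nonempty proper subsets, and none contains another.

\section{Circumscription}

\subsection{McCarthy's Circumscription: Overview}

A \emph{policy} declares each atom to be minimized, fixed or varied
\cite{McCarthy,Lifschitz}. We write $M'\le M$ if the two assignments agree
on the fixed atoms and every minimized atom true in $M'$ is true in $M$. We
write $M'<M$ if, in addition, they differ on a minimized atom. Then
$\Circ[T]\models\varphi$ means that $\varphi$ holds in all $<$-minimal
models of $T$.

We assume that a policy for $\Sigma$ is given and that each theory comes
with a policy for its private atoms. A union of theories is circumscribed in
parallel under the combined policy.

\begin{definition}
A theory $\gamma$ is an \emph{interpolant} for $T$ if, for every theory
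$T_1$ (the \emph{context}) and every $\varphi$ in the signature of $T_1$,
\[
\Circ[T_1\cup T]\models\varphi\iff\Circ[T_1\cup\gamma]\models\varphi .
\]
The private atoms $p_1,\dots,p_m$ of $\gamma$ are its \emph{new atoms}. The
interpolant is \emph{definitional} if there are formulae
$\psi_1,\dots,\psi_m$ in the signature of $T$ such that
\[
\gamma\equiv Cn^{\Sigma\cup\{p_1,\dots,p_m\}}
\bigl(T\cup\{p_j\leftrightarrow\psi_j: j\le m\}\bigr).
\]
\end{definition}

The condition on $\varphi$ says that the minimal models of $T_1\cup T$ and
of $T_1\cup\gamma$ have the same restrictions to the signature of $T_1$. The
interpolant in Amir's theorem on interpolation between theories
\cite{Amir} is, in effect, the definitional one whose $\psi_j$ are the
private minimized atoms of $T$. A definitional interpolant has at most as
many models as $T$, because each model of $T$ determines the values of the
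$p_j$.

Every interpolant is a consequence of some definitional extension of $T$.
Indeed, the contexts that describe a single $s\in\Omega$ show that the
models of $T$ and of $\gamma$ have the same $\Sigma$-parts. Choose one model
of $\gamma$ for each such $s$, and let $\psi_j$ give the value of $p_j$ in
it. So what distinguishes a definitional interpolant is that it contains
\emph{all} the consequences.

\subsection{Labelled Orders}

A \emph{node} of $T$ is an assignment $h$ to the private minimized and fixed
atoms that extends to a model of $T$. The relation $\le$ partially orders
the nodes. The \emph{label set} $\lambda(h)\subseteq\Omega$ consists of the
$\Sigma$-parts of the models extending $h$, and is nonempty. Put
\[
B(h)=\bigcup_{h'<h}\lambda(h'),\qquad A(h)=B(h)\cup\lambda(h).
\]
We call $(B(h),A(h))$ the \emph{type} of $h$, and also a type of $T$. It is
\emph{proper} if $B(h)\ne A(h)$. Clearly $h'<h$ implies
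$A(h')\subseteq B(h)$. By choosing $h'$ minimal we also get:
\begin{equation}\label{eq:witness}
\text{if $s\in B(h)$, then some $h'<h$ has $s\in\lambda(h')\setminus B(h')$.}
\end{equation}

Any finite partial order with nonempty label sets arises from a theory. Take
one private minimized atom per element, represent an element $J$ by the set
of elements $\le J$, and take one model for each $J$ and each
$s\in\lambda(J)$.

The first lemma says that a context sees only the proper types.

\begin{lemma}\label{lem:types}
Let $M$ be a model of $T_1$ with $\Sigma$-part $s$. Then $M$ extends to a
minimal model of $T_1\cup T$ iff $T$ has a type $(B,A)$ with $s\in A$ such
that
\begin{enumerate}
\item no model $M'\le M$ of $T_1$ has its $\Sigma$-part in $B$, and
\item no model $M'<M$ of $T_1$ has its $\Sigma$-part in $A$.
\end{enumerate}
Such a type is proper. Hence a theory with the same proper types as $T$ is
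an interpolant for $T$.
\end{lemma}

\begin{proof}
Up to the private varied atoms of $T$, a model of $T_1\cup T$ is a pair
$(M',h')$ in which $M'$ is a model of $T_1$ with $\Sigma$-part in
$\lambda(h')$. It lies strictly below $(M,h)$ iff either $M'\le M$ and
$h'<h$, or $M'<M$ and $h'\le h$. So $(M,h)$ is a minimal model iff
$s\in\lambda(h)$ and the two conditions hold for the type of $h$. The first
condition with $M'=M$ gives $s\notin B(h)$. In its presence,
$s\in\lambda(h)$ is equivalent to $s\in A(h)$, and the type is proper.
\end{proof}

Call a type $(B,A)$ of $T$ \emph{essential} if there is $s\in A\setminus B$
such that no other type $(B',A')$ of $T$ has $B'\subseteq B$ and
$s\in A'\subseteq A$. The second lemma says that these types cannot be lost.

\begin{lemma}\label{lem:essential}
If the shared atoms vary, then every essential type of $T$ is a type of
every interpolant for $T$.
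\end{lemma}

\begin{proof}
Given $B\subseteq A\subseteq\Omega$ and $s\in A\setminus B$, consider the
context with one private minimized atom $x$ whose models are $(s',x)$ for
$s'\notin B$ and $(s',\neg x)$ for $s'\notin A$. By Lemma \ref{lem:types},
$(s,x)$ extends to a minimal model of the union with a given theory iff that
theory has a type $(B',A')$ with $B'\subseteq B$ and $s\in A'\subseteq A$.

Let $(B,A)$ be essential, with witness $s$. This test shows that the
interpolant has such a type $(B',A')$, and $s\in A'\setminus B'$. The test
for $(B',A')$ and $s$ then shows that $T$ has a type $(B'',A'')$ with
$B''\subseteq B'$ and $s\in A''\subseteq A'$. Since $(B,A)$ is essential,
the three types coincide.
\end{proof}

The third lemma measures the cost of telling apart the members of a
sequence. It is a variant of the bound of Hansel \cite{Hansel} and of Katona
and Szemer\'edi \cite{KS} on covering a complete graph by bipartite graphs,
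and we use the standard random-choice proof of that bound.

\begin{lemma}\label{lem:hansel}
Let $e_0,\dots,e_{t-1}$ be finite sets with $e_a\not\subseteq e_b$ whenever
$a<b$. Define the \emph{span} $z_u$ of an element $u$ as the largest $b-a$
with $a<b$ and $u\in e_a\setminus e_b$, or as $0$ if there is no such pair.
Then, for every integer $r\ge1$,
\[
(1+1/r)\sum_u z_u\ \ge\ t\log(t/r).
\]
\end{lemma}

\begin{proof}
Call $u$ \emph{long} if $z_u\ge r$. For long $u$, let $W_u$ be the interval
from the first $a$ with $u\in e_a$ to the last $b$ with $u\notin e_b$. Then
$|W_u|=z_u+1\le(1+1/r)z_u$. Let $d_a$ be the number of these intervals that
contain $a$.

Choose a uniformly random set $Y$ of long elements. Say that $a$
\emph{survives} if $e_a$ and $Y$ agree on every long $u$ with $a\in W_u$.
This has probability $2^{-d_a}$. If $b-a\ge r$, then any
$u\in e_a\setminus e_b$ is long and has $a,b\in W_u$, so $a$ and $b$ do not
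both survive. Hence at most $r$ indices survive, and $\sum_a2^{-d_a}\le r$.
By convexity, $\sum_u|W_u|=\sum_ad_a\ge t\log(t/r)$.
\end{proof}

\subsection{Interpolation in Circumscription}

This section contains three theorems. The first constructs definitional
interpolants, the second shows that the construction is asymptotically
optimal, and the third treats interpolants of arbitrary form.

\begin{theorem}[Definitional Interpolation for Circumscription]
\label{thm:upper}
Under any policy, every theory $T$ has a definitional interpolant with
$Nc=2^k(k+\frac12\log k+O(1))$ new atoms, all of them minimized.
\end{theorem}

\begin{proof}
The new atoms are the pairs in $\Omega\times\{1,\dots,c\}$. For a node $h$
of type $(B,A)$, define a set $e(h)$ of new atoms by
\[
\{j:(s,j)\in e(h)\}=
\begin{cases}
\{1,\dots,c\}&\text{if }s\in B,\\
K_{|A|+|B|}&\text{if }s\in A\setminus B,\\
\emptyset&\text{if }s\notin A.
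\end{cases}
\]
Two nodes have the same code $e$ iff they have the same type. We claim that,
for nodes $h',h$ of different types $(B',A')$ and $(B,A)$,
\begin{equation}\label{eq:code}
e(h')\subseteq e(h)\iff A'\subseteq B.
\end{equation}
The implication from right to left is clear. If $e(h')\subseteq e(h)$, then
$B'\subseteq B$ and $A'\subseteq A$. An element of $A'\setminus B$ would lie
in both $A'\setminus B'$ and $A\setminus B$. This would give
$K_{|A'|+|B'|}\subseteq K_{|A|+|B|}$, so $|A'|+|B'|=|A|+|B|$, and the types
would be equal. This proves (\ref{eq:code}).

For each new atom $p$, let $\psi_p$ hold in those models of $T$ whose node
$h$ has $p\in e(h)$, and let $\gamma$ be the resulting set of consequences.
The nodes of $\gamma$ are the codes $e(h)$. The label set of $e(h)$ is the
union of the label sets of the nodes with the type of $h$, so it lies
between $\lambda(h)$ and $A(h)$.

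By (\ref{eq:code}), all labels strictly below $e(h)$ belong to $B(h)$.
Conversely, let $s\in B(h)$ and take $h'$ from (\ref{eq:witness}). Its type
differs from that of $h$, because $s\notin B(h')$. So
$e(h')\subsetneq e(h)$, and $s$ is a label of $e(h')$. Thus $e(h)$ has the
same type in $\gamma$ as $h$ has in $T$, and Lemma \ref{lem:types} applies.
\end{proof}

The proof uses only that the nodes are partially ordered. It therefore also
covers priorities among the private atoms of $T$, as long as their order is
combined in parallel with that of the context.

The construction spends about $k$ atoms on each $s\in\Omega$. They serve to
keep apart nodes that both have $s$ in $A\setminus B$. One might hope to use
the same atoms for many different $s$, and we now build a theory in which
this is impossible. Each of about $N$ labels is offered by a long sequence
of nodes, until it is absorbed at an unpredictable moment. An atom that
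serves many labels at once is soon absorbed with one of them, and is useless
from then on.

Let $k$ be large, let $q$ be the power of two with
$N/(2k^3)<q\le N/k^3$, and put
\[
g=N/q-13k^2,\qquad n=gq\ge(1-13/k)N,\qquad L=kq.
\]
Then $2\le g\le q$ and $2\le L\le N$. Fix a set $\Gamma$ of $g$ elements of
the field $\mathbb F_q$. The \emph{points} are the $n$ elements of
$\Gamma\times\mathbb F_q$, and the \emph{lines} are the $q^2$ sets
$\{(x,ax+b):x\in\Gamma\}$ with $a,b\in\mathbb F_q$. Each point is on $q$
lines, and two distinct points are on at most one common line.

A \emph{path} is a sequence $\tau$ of at most $L$ lines, and $X_\tau$ is the
union of its lines. A \emph{probe} is a pair $[\sigma,i]$ in which $\sigma$
is a path, possibly empty, and $i$ is a point outside $X_\sigma$. The probes
\emph{absorbed} by $\tau$ are those in
\[
D(\tau)=\{[\sigma,i]:\ \sigma\text{ is a proper prefix of }\tau,\
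i\in X_\tau\setminus X_\sigma\}.
\]
If $\sigma$ is a prefix of $\tau$, then $D(\sigma)\subseteq D(\tau)$.

The next lemma provides a theory whose interpolants must reproduce this
pattern unless they have additional models.

\begin{lemma}\label{lem:rigid}
Let $k$ be large and let the shared atoms vary. There is a theory $T$ with
the following property. If $\gamma$ is an interpolant for $T$ with no more
models than $T$, then one can assign to each probe $[\sigma,i]$ a set
$e[\sigma,i]$ of minimized new atoms of $\gamma$ so that
\begin{enumerate}
\item[(a)] $e[\sigma,i]\subseteq e[\tau,j]$ whenever $[\sigma,i]\in D(\tau)$
and $[\tau,j]$ is a probe;
\item[(b)] $e[\sigma,i]\not\subseteq e[\tau,i]$ whenever $\sigma$ is a
proper prefix of $\tau$ and $[\tau,i]$ is a probe.
\end{enumerate}
\end{lemma}

\begin{proof}
We give $T$ as a labelled order.

\emph{The order.} For a nonempty path $\tau$ we have
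$1\le|D(\tau)|\le Ln\le2^{2k}$. Fix a surjection
$\pi_\tau:\{0,1\}^{2k}\to D(\tau)$. The nodes are the probes and the
\emph{collectors} $\langle\tau,w\rangle$, where $\tau$ is a nonempty path
and $w$ is a binary word of length at most $2k$. A collector with $|w|=2k$
is a \emph{leaf}. The \emph{level} of a node is the length of its path.
Children are assigned as follows.
\begin{itemize}
\item A probe $[\tau,i]$ with $\tau$ nonempty has the child
$\langle\tau,\varepsilon\rangle$, where $\varepsilon$ is the empty word.
\item A collector $\langle\tau,w\rangle$ that is not a leaf has the children
$\langle\tau,w0\rangle$ and $\langle\tau,w1\rangle$.
\item A leaf $\langle\tau,w\rangle$ has the child $\pi_\tau(w)$.
\end{itemize}
This relation is acyclic, since the child of a leaf has a lower level. A
node is strictly below another iff it is a descendant of it. In particular,
every probe in $D(\tau)$ is below $\langle\tau,\varepsilon\rangle$, and
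hence below every probe $[\tau,j]$.

\emph{The labels.} We use four disjoint kinds of labels.
\begin{itemize}
\item The $n$ points.
\item \emph{Markers.} Each node $J$ has a marker $\mu(J)$. The marker of a
probe records just that it is a probe and its level. The marker of
$\langle\tau,w\rangle$ records just $|\tau|$, $|w|$ and the last bit of $w$,
if there is one.
\item \emph{Name labels} $\nu(\ell,t,\beta)$ and
\item \emph{address labels} $\alpha(\ell,t,\beta)$, both for
$1\le\ell\le L$, $1\le t\le2k$ and $\beta\in\{0,1\}$.
\end{itemize}
Their total number is at most $n+1+L(12k+2)\le n+13k^2q=N$, so we may
identify them with distinct elements of $\Omega$.

Give the lines distinct names of $2k$ bits. If the $\ell$-th line of $\tau$
has the name $\beta_1\cdots\beta_{2k}$, let
$\nu_\ell(\tau)=\{\nu(\ell,t,\beta_t):t\le2k\}$. Every node is labelled by
its marker. A probe $[\sigma,i]$ is also labelled by $i$. A leaf
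$\langle\tau,w\rangle$ with child $[\sigma,i]$ is also labelled by
$\alpha(|\tau|,t,w_t)$ for all $t\le2k$, and by the members of
$\nu_\ell(\tau)$ for $|\sigma|<\ell\le|\tau|$. There are no other labels.

Induction along the child relation gives three facts.
\begin{enumerate}
\item[(i)] If $J$ has the path $\tau$, then the name labels in $A(J)$ are
exactly those in $\bigcup_{\ell\le|\tau|}\nu_\ell(\tau)$.
\item[(ii)] If $J$ is a collector with the path $\tau$, then the points in
$A(J)$ lie in $X_\tau$. If $J$ is $[\sigma,i]$, or a leaf with that child,
then they lie in $X_\sigma\cup\{i\}$.
\item[(iii)] If $J=\langle\tau,w\rangle$ and $t\le|w|$, then
$\alpha(|\tau|,t,\beta)\in A(J)$ iff $\beta=w_t$.
\end{enumerate}
No label of a node occurs strictly below it. For points and name labels this
follows from (ii) and (i), and for markers and address labels it follows by
comparing levels and depths. So $\lambda(J)=A(J)\setminus B(J)$ for every
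$J$.

\emph{Uniqueness.} We claim the following.
\begin{quote}
$(*)$ Let $I$ be $J$ or a child of $J$. If $\mu(I')=\mu(I)$ and
$A(I')\subseteq A(J)$, then $I'=I$.
\end{quote}
The paths of $I$ and $I'$ have the same length, which is at most the level
of $J$. By (i) both are prefixes of the path of $J$, so they are equal.
Suppose that $I=[\sigma,i]$ and $I'=[\sigma,i']$. Then $J$ is $I$ or a leaf
with child $I$. Since $i'\in A(J)\setminus X_\sigma$, (ii) gives $i'=i$.
Suppose instead that $I=\langle\tau,w\rangle$ and
$I'=\langle\tau,w'\rangle$. The words have the same length, so we may assume
that they are nonempty. They have the same last bit. The node $J$ is $I$ or
its parent collector, so by (iii) the other bits agree too. This proves
$(*)$.

Taking $I=J$ in $(*)$ shows that distinct nodes have distinct types. It also
shows that the type of $J$ is essential, with witness $\mu(J)$. Indeed, if
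$B(I')\subseteq B(J)$ and $\mu(J)\in A(I')\subseteq A(J)$, then
$\mu(J)\in\lambda(I')$, so $\mu(I')=\mu(J)$ and $I'=J$.

\emph{The interpolant.} The theory $T$ has exactly $\sum_J|\lambda(J)|$
models. By Lemma \ref{lem:essential}, for each $J$ there is a node $e(J)$ of
$\gamma$ with the type of $J$. These nodes are distinct, and the label set
of $e(J)$ contains $A(J)\setminus B(J)=\lambda(J)$. Since $\gamma$ has no
more models than $T$, it has no other nodes, and the label set of $e(J)$ is
exactly $\lambda(J)$.

Let $I$ be a child of $J$. Since $\mu(I)\in B(J)$, some $e(I')<e(J)$ has the
label $\mu(I)$. Then $\mu(I')=\mu(I)$ and $A(I')\subseteq B(J)$, so $I'=I$
by $(*)$. Thus $e$ preserves the order.

The order of $T$ is connected. Every node lies above or equals a probe with
the empty path, and any two such probes belong to $D(\tau)$ for a suitable
path $\tau$ of length two. Hence all nodes of $\gamma$ agree on the fixed
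new atoms. We may therefore identify $e(J)$ with the set of minimized new
atoms that it makes true, ordered by inclusion.

Now (a) holds because $e$ preserves the order. In (b) the two nodes of
$\gamma$ are distinct, so an inclusion would be strict and would put $i$ in
$B([\tau,i])$. By (ii), all points of that set lie in $X_\tau$, while
$i\notin X_\tau$.
\end{proof}

\begin{theorem}[Lower Bound for Circumscription]\label{thm:lower}
Let $k$ be large and let the shared atoms vary. There is a theory $T$ such
that every interpolant for $T$ with no more models than $T$ has at least
\[
2^k\,(k-4\log k-O(1))
\]
minimized new atoms. In particular, this holds for every definitional
interpolant for $T$.
\end{theorem}

\begin{proof}
Take $T$ and $e$ from Lemma \ref{lem:rigid}, and let $m$ be the number of
minimized new atoms. Choose $L$ lines independently and uniformly at random,
and let $\tau_\ell$ be the path formed by the first $\ell$ of them. For each
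point $i$, let $t_i$ be the number of $\ell\in\{0,\dots,L\}$ with
$i\notin X_{\tau_\ell}$. By (b), the sequence
\[
e[\tau_0,i],\ e[\tau_1,i],\ \dots,\ e[\tau_{t_i-1},i]
\]
satisfies the hypothesis of Lemma \ref{lem:hansel}. Let $z_{u,i}$ be the
span of the atom $u$ in this sequence. We show that
\begin{equation}\label{eq:budget}
\Ex\sum_iz_{u,i}\le q\qquad\text{for every minimized new atom }u.
\end{equation}

First let $S$ be a nonempty set of $s$ points, let $G$ be a random line, and
put $Y=|G\cap S|$. Then $\Ex Y=s/q$ and $\Ex Y^2\le s/q+s^2/q^2$. The
Cauchy--Schwarz inequality gives $\Pr[Y>0]\ge s/(q+s)$. Therefore
\begin{equation}\label{eq:hit}
|S|\cdot\Pr[G\cap S=\emptyset]\ \le\ q\cdot\Pr[G\cap S\ne\emptyset],
\end{equation}
and this also holds for empty $S$.

Fix $u$. Call a path $\tau$ \emph{clean} if $u\notin e[\sigma,i]$ for all
$[\sigma,i]\in D(\tau)$. Prefixes of clean paths are clean. Let
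\[
S(\tau)=\{i\notin X_\tau:\ u\in e[\sigma,i]\text{ for some prefix $\sigma$
of $\tau$, possibly $\tau$ itself}\}.
\]
If a line $G$ meets $S(\tau)$, then the extended path $\tau G$ absorbs a
probe whose set contains $u$, so it is not clean. Consider
\[
Z=\sum_{\ell=0}^{L-1}|S(\tau_\ell)|\cdot
\mathbf 1[\tau_{\ell+1}\text{ is clean}].
\]
Condition on $\tau_\ell$. If it is not clean, the $\ell$-th term is zero. If
it is clean, then by (\ref{eq:hit}) the expectation of that term is at most
$q$ times the probability that $\tau_{\ell+1}$ is not clean. Hence
\[
\Ex Z\le q\sum_{\ell=0}^{L-1}
\Pr[\tau_\ell\text{ is clean and }\tau_{\ell+1}\text{ is not}]\le q,
\]
because these events are disjoint.

Now suppose that $u\in e[\tau_a,i]\setminus e[\tau_b,i]$ with $a<b<t_i$. By
(a), $\tau_b$ is clean. So for each $\ell$ with $a\le\ell<b$, the path
$\tau_{\ell+1}$ is clean and $i\in S(\tau_\ell)$. The point $i$ thus
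contributes at least $z_{u,i}$ to $Z$, and (\ref{eq:budget}) follows.

Each $t_i$ has expectation
\[
\bar t=\sum_{\ell=0}^{L}(1-1/q)^\ell\ \ge\ q\,(1-\exp(-k)).
\]
We sum (\ref{eq:budget}) over $u$, apply Lemma \ref{lem:hansel} with $r=k$
to each point, and use the convexity of $t\log(t/k)$. This gives
\[
(1+1/k)\,mq\ \ge\ \sum_i\Ex\bigl[t_i\log(t_i/k)\bigr]\ \ge\
n\,\bar t\,\log(\bar t/k).
\]
Since $n\ge(1-13/k)N$ and $\log q>k-3\log k-1$, we obtain
\[
m\ \ge\ (1-O(1/k))\,N\,(k-4\log k-2),
\]
which is the stated bound.
\end{proof}

The restriction on the number of models cannot be dropped. With more models
available, we can give each node its own copy of what lies below it. The
order then becomes a forest, and the next lemma shows that its trees have
short codes. Coding trees by tagging their subtrees is a standard method
(see \cite{Habib}). What we need in addition is that branching uses up
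labels.

\begin{lemma}\label{lem:unfold}
Let $(B,A)$ be a proper type of $T$, and let $U$ be a set with $|U|\ge|B|$.
There is a labelled family of proper subsets of $U$, ordered by inclusion,
in which every member has a proper type of $T$ and the union of the label
sets is $B$.
\end{lemma}

\begin{proof}
We use induction on $|B|$. For $B=\emptyset$ take the empty family.
Otherwise, by (\ref{eq:witness}), $B=A_1\cup\dots\cup A_d$ for proper types
$(B_j,A_j)$ of $T$. Choose such a cover with no redundant member. Each $A_j$
then has an element that is in none of the others. Hence
$|A_j|\le|B|-d+1$ and $|B_j|\le|B|-d$.

Split $U$ into $\{u_1,\dots,u_d\}$ and a remainder $U'$. For each $j$, take
the family for $(B_j,A_j)$ in $U'$ and add $U'$ itself, labelled by
$A_j\setminus B_j$. The added member has the type $(B_j,A_j)$. Then adjoin
$\{u_1,\dots,u_d\}\setminus\{u_j\}$ to every member of the $j$-th family.
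All the resulting sets are proper subsets of $U$. Sets from different
families are incomparable, so the types are unchanged in the union of the
$d$ families.
\end{proof}

\begin{theorem}[Unrestricted Interpolation for Circumscription]
\label{thm:free}
Under any policy, every theory has an interpolant with $2^{k+1}+c$ new
atoms, of which $2^k$ are fixed and the rest are minimized. If the shared
atoms vary, then some theory has no interpolant with fewer than
$2^k\log3-O(k)$ new atoms.
\end{theorem}

\begin{proof}
Use $N$ fixed atoms to name a set $B\subseteq\Omega$, and let the minimized
atoms be the disjoint union of $\Omega$ and $\{1,\dots,c\}$. Suppose that
$B$ is the first component of a proper type of $T$. With the fixed part
naming $B$, take the nodes given by Lemma \ref{lem:unfold} for $U=B$. For
each proper type $(B,A)$ of $T$, add the node $A\cup K_{|A|}$ with label set
$A\setminus B$. The added nodes are pairwise incomparable and lie strictly
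above all the others with this fixed part. So each has the intended type
$(B,A)$. The resulting theory has exactly the proper types of $T$, and Lemma
\ref{lem:types} applies.

For the lower bound, fix $s_0\in\Omega$. There are $3^{N-1}$ pairs
$B\subseteq A\subseteq\Omega\setminus\{s_0\}$, and at least $3^{N-1}/N^2$ of
them have the same sizes $|B|$ and $|A|$. Take a minimal node labelled
$\{s\}$ for each $s\ne s_0$. For each of the chosen pairs, take a maximal
node labelled $(A\setminus B)\cup\{s_0\}$ above just the minimal nodes with
$s\in B$. Its type is $(B,A\cup\{s_0\})$, and this type is essential with
witness $s_0$. By Lemma \ref{lem:essential}, an interpolant with $m$ new
atoms satisfies $2^m\ge3^{N-1}/N^2$.
\end{proof}

\section{Default Logic}

\subsection{Reiter's Default Logic: Overview}

A default theory \cite{Reiter} is here a finite set $\Delta$ of defaults
$\frac{\alpha\,:\,\beta_1,\dots,\beta_r}{\delta}$ with $r\ge0$. A fact is
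written as a default with prerequisite $\top$ and no justification. We call
assignments \emph{worlds}, and we identify a deductively closed set of
formulae with the set of its worlds.

A set $E$ of worlds \emph{enables} a default if each of its justifications
holds in some world of $E$. A set $F$ of worlds is \emph{$E$-closed} if
$F\models\alpha$ implies $F\models\delta$ for every default enabled by $E$.
Unions of $E$-closed sets are $E$-closed, and so is $\emptyset$. In these
terms, Reiter's definition says that $E$ is an \emph{extension} iff $E$ is
the largest $E$-closed set. The inconsistent extension is $E=\emptyset$.

\begin{definition}
A default theory $\Delta'$ is an \emph{interpolant} for $\Delta$ if, for
every default theory $\Delta_1$, the extensions of $\Delta_1\cup\Delta$ and
of $\Delta_1\cup\Delta'$ have the same restrictions to the signature of
$\Delta_1$. The private atoms of $\Delta'$ are its \emph{new atoms}.
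\end{definition}

An interpolant preserves both cautious and brave consequences in every
context.

\subsection{Interpolation in Default Logic}

We prove an upper bound and a nearly matching lower bound. Three lemmas come
first. They describe what a context can observe, how to realize a given
description with few atoms, and how long a description has to be.

For a set $F$ of worlds, let $\out(F)$ be the set of $s\in\Omega$ that are
not the $\Sigma$-part of any world in $F$. A \emph{state} of $\Delta$ is an
$E$-closed set $E$ that contains every $E$-closed set $F$ with
$\out(F)=\out(E)$. Its \emph{profile} is the pair $(V,R)$ with
\[
V=\out(E),\qquad
R=\{\out(F):F\text{ is $E$-closed and }\out(F)\subsetneq V\}.
\]
Profiles adapt the certificates that Eiter, Tompits and Woltran \cite{ETW}
use for logic programs; see also Turner's treatment of strong equivalence
for default theories \cite{Turner01}.

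Since $\out(F\cup F')=\out(F)\cap\out(F')$, the family $R$ is a \emph{Horn
family on $V$}: a family of proper subsets of $V$ that is closed under
binary intersection. The empty set is always a state, and it is the only one
with $V=\Omega$. We write its profile as $(\Omega,R_0)$. It enables just the
defaults without justifications, so every $E$-closed set is
$\emptyset$-closed. Thus every other profile $(V,R)$ satisfies
$R\cup\{V\}\subseteq R_0$.

For sets $F_1,F$ of worlds over the signatures of $\Delta_1,\Delta$, let
$F_1\bowtie F$ be the set of worlds whose two restrictions lie in $F_1$ and
$F$. If $\out(F_1)=\out(F)$, then the restrictions of $F_1\bowtie F$ are
exactly $F_1$ and $F$.

\begin{lemma}\label{lem:compose}
The extensions of $\Delta_1\cup\Delta$ are the sets $E_1\bowtie E$ in which
$E_1$ and $E$ are states of $\Delta_1$ and $\Delta$, with profiles $(V,R_1)$
and $(V,R)$ such that $R_1\cap R=\emptyset$.
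\end{lemma}

\begin{proof}
Let $H$ be a set of worlds with restrictions $E_1$ and $E$. A set is
$H$-closed iff its two restrictions are $E_1$-closed and $E$-closed,
respectively.

Suppose that $H$ is an extension. If $F_1$ is $E_1$-closed, $F$ is
$E$-closed and $\out(F_1)=\out(F)$, then $F_1\bowtie F$ is $H$-closed. It is
therefore contained in $H$, so $F_1\subseteq E_1$ and $F\subseteq E$. Taking
$F_1=E_1$ and $F=E$ gives $H=E_1\bowtie E$. Taking just one of these
equalities shows that $E_1$ and $E$ are states. Finally, $\out(F)$ contains
$V=\out(E)$ for every such pair, so $R_1\cap R=\emptyset$.

Conversely, let $H=E_1\bowtie E$ be as in the statement. It is $H$-closed.
The largest $H$-closed set has restrictions $F_1\supseteq E_1$ and
$F\supseteq E$ with $\out(F_1)=\out(F)\subseteq V$. This inclusion is not
strict, since $R_1\cap R=\emptyset$. As $E_1$ and $E$ are states, $F_1=E_1$
and $F=E$. So the largest $H$-closed set is $H$.
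\end{proof}

The second lemma is the reason why few atoms suffice. A state is a
\emph{set} of worlds, so $m$ atoms can distinguish almost $2^{2^m}$ states.
We use justifications to select one member of an antichain, as in the
representation theory of Marek, Treur and Truszczy\'nski \cite{MTT}.

\begin{lemma}\label{lem:realize}
Let $R_0$ be a Horn family on $\Omega$. For $1\le j\le t$, let $R_j$ be a
Horn family on $V_j$ with $R_j\cup\{V_j\}\subseteq R_0$. If $m\ge1$ and
$t\le\binom{2^m}{2^{m-1}}$, then some default theory with $m$ private atoms
has exactly the profiles $(\Omega,R_0),(V_1,R_1),\dots,(V_t,R_t)$.
\end{lemma}

\begin{proof}
Choose distinct sets $Z_1,\dots,Z_t$, each consisting of $2^{m-1}$
assignments to the private atoms. The sets
$E_j=(\Omega\setminus V_j)\times Z_j$ are nonempty and pairwise
incomparable. The \emph{guard} of a nonempty set $F$ of worlds is a list of
justifications, one describing each world of $F$. A default with this guard
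is enabled by $E$ iff $F\subseteq E$.

Let $\mathcal U$ be a family of subsets of $\Omega$ that contains $\Omega$
and is closed under intersection. The \emph{rules for $\mathcal U$} have,
for each $U\subseteq\Omega$, the prerequisite ``the $\Sigma$-part is not in
$U$'' and the consequent ``the $\Sigma$-part is not in $\bar U$'', where
$\bar U$ is the least member of $\mathcal U$ containing $U$. A set $F$ is
closed under these rules iff $\out(F)\in\mathcal U$.

Our theory has three groups of defaults:
\begin{enumerate}
\item the rules for $R_0\cup\{\Omega\}$, with no justification;
\item for each $j$, the rules for $R_j\cup\{V_j,\Omega\}$ and a rule from
$\top$ to $Z_j$, all with the guard of $E_j$;
\item for each nonempty $F$ other than $E_1,\dots,E_t$, a rule from $F$ to
$\bot$, with the guard of $F$.
\end{enumerate}
By the third group, a nonempty $E$ other than $E_1,\dots,E_t$ is not
$E$-closed, so it is not a state. The empty set enables only the first
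group, and has the profile $(\Omega,R_0)$.

The set $E_j$ enables the first group, the defaults of the second group with
index $j$, and the defaults of the third group for nonempty
$F\subsetneq E_j$. So a nonempty set $F$ is $E_j$-closed iff
$F\subseteq\Omega\times Z_j$, $\out(F)\in R_j\cup\{V_j\}$, and $F$ is not a
proper subset of $E_j$. In particular, $(\Omega\setminus U)\times Z_j$ is
$E_j$-closed for every $U\in R_j\cup\{V_j\}$, and every $E_j$-closed $F$
with $\out(F)=V_j$ lies in $E_j$. Thus $E_j$ is a state with the profile
$(V_j,R_j)$.
\end{proof}

There are doubly exponentially many Horn families on $V$. The third lemma
replaces them by the possible orders in which two theories take turns at
excluding elements of $V$. Orders of derivation play a similar role in
treewidth algorithms for normal logic programs \cite{Hecher}.

A \emph{schedule} $C$ on $V$ is an ordered partition $D_1,\dots,D_r$ of $V$
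into nonempty blocks, coloured alternately \emph{left} and \emph{right}. The
first block may have either colour. Let $\Lft(C)$ be the family of proper
subsets $U$ of $V$ such that
\[
D_1\cup\dots\cup D_{j-1}\subseteq U\quad\text{implies}\quad D_j\subseteq U
\]
for every left block $D_j$. Define $\Rgt(C)$ in the same way from the right
blocks. Both are Horn families. They are disjoint, since a common member
would contain every block.

Let $\Fub(n)$ be the number of ordered partitions of an $n$-element set. It
is asymptotic to $n!/(2(\ln2)^{n+1})$ \cite[Section 5.2]{Wilf}. By
Stirling's formula, both $\log\Fub(N)$ and $\log\Fub(N-1)$ are
\begin{equation}\label{eq:fub}
N(k-\theta)+O(k),\qquad\text{where }\theta=\log(\mathrm e\ln2)=0.91\ldots
\end{equation}

\begin{lemma}\label{lem:schedule}
Let $|V|=n$.
\begin{enumerate}
\item If $R$ and $R'$ are disjoint Horn families on $V$, then some schedule
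$C$ has $R\subseteq\Lft(C)$ and $R'\subseteq\Rgt(C)$.
\item There is a set $\mathcal C$ of at least $\Fub(n)/(n+1)^3$ schedules
such that, for $C,C'\in\mathcal C$, the families $\Lft(C)$ and $\Rgt(C')$
are disjoint iff $C=C'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, start with $U=\emptyset$. Replace $U$ alternately by the
least member of $R\cup\{V\}$ and the least member of $R'\cup\{V\}$ that
contains it. If a step other than the first leaves $U$ unchanged, then $U$
belongs to both families, so $U=V$. The nonempty increments therefore form a
schedule $C$, in which we colour left those produced by $R$. A member of $R$
that contains the blocks before a left block also contains that block, by
its construction. So $R\subseteq\Lft(C)$, and likewise
$R'\subseteq\Rgt(C)$.

For the second part, give each element the colour of its block. Let $O(C)$
be the set of pairs $(y,x)$ such that $y$ is right, $x$ is left, and $y$ is
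in an earlier block than $x$. Because the blocks alternate, the colouring
and $O(C)$ determine $C$. Let $\mathcal C$ be a largest set of schedules
that agree in the number of left elements and in $|O(C)|$. There are at most
$(n+1)(n^2+1)\le(n+1)^3$ values for these two numbers.

Let $C,C'\in\mathcal C$ have $\Lft(C)\cap\Rgt(C')=\emptyset$. If some $x$
were right in $C$ and left in $C'$, then $V\setminus\{x\}$ would lie in both
families. So every left element of $C'$ is left in $C$, and by counting the
colourings agree. If some $(y,x)$ were in $O(C)\setminus O(C')$, then
$V\setminus\{x,y\}$ would lie in both families. So $O(C)\subseteq O(C')$,
and by counting they are equal. Hence $C=C'$.
\end{proof}

\begin{theorem}[Interpolation Between Default Theories]\label{thm:dlupper}
For large $k$, every default theory $\Delta$ has an interpolant with
$k+\lceil\log k\rceil$ new atoms.
\end{theorem}

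\begin{proof}
Let $(\Omega,R_0)$ be the profile of the empty state of $\Delta$. Consider
the pairs $(V,C)$ such that $V\ne\Omega$, $C$ is a schedule on $V$, and
$\Delta$ has a profile $(V,R)$ with $R\subseteq\Lft(C)$. Appending
$\Omega\setminus V$ to $C$ as a last block shows that there are at most
$2\Fub(N)$ such pairs. For $m=k+\lceil\log k\rceil$ and large $k$,
(\ref{eq:fub}) gives
\[
\binom{2^m}{2^{m-1}}\ \ge\ \frac{2^{kN}}{kN+1}\ \ge\ 2\Fub(N).
\]
By Lemma \ref{lem:realize}, there is a theory $\Delta'$ with $m$ private
atoms whose profiles are $(\Omega,R_0)$ and the pairs
$(V,\Lft(C)\cap R_0)$.

Let a state of a context have the profile $(V,R_1)$. By Lemma
\ref{lem:compose}, it suffices to show that $\Delta$ has a profile $(V,R)$
with $R\cap R_1=\emptyset$ iff $\Delta'$ does. This is clear for $V=\Omega$,
so let $V\ne\Omega$. If $\Delta$ has such a profile, Lemma
\ref{lem:schedule} gives $C$ with $R\subseteq\Lft(C)$ and
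$R_1\subseteq\Rgt(C)$. Then $(V,\Lft(C)\cap R_0)$ is such a profile of
$\Delta'$. Conversely, every family $\Lft(C)\cap R_0$ used in $\Delta'$
contains the family $R$ of a profile $(V,R)$ of $\Delta$. If the former is
disjoint from $R_1$, so is the latter.
\end{proof}

\begin{theorem}[Lower Bound for Default Logic]\label{thm:dllower}
For large $k$, some default theory has no interpolant with fewer than
$k+\lceil\log(k-1)\rceil$ new atoms. This remains true if the interpolant
has to preserve only cautious consequences in every context.
\end{theorem}

\begin{proof}
Fix $s_0\in\Omega$, put $V=\Omega\setminus\{s_0\}$ and $n=N-1$, and take
$\mathcal C$ from Lemma \ref{lem:schedule}. We apply Lemma
\ref{lem:realize} with enough private atoms and with $R_0$ consisting of all
proper subsets of $\Omega$. For each $\mathcal S\subseteq\mathcal C$, it
gives a theory $\Delta_{\mathcal S}$ whose nonempty states have the profiles
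$(V,\Lft(C))$ for $C\in\mathcal S$. For each $C\in\mathcal C$, it gives a
context $\Delta^C$ whose only nonempty state has the profile $(V,\Rgt(C))$.

By Lemma \ref{lem:compose}, $\Delta^C\cup\Delta_{\mathcal S}$ has a
consistent extension iff $C\in\mathcal S$. Equivalently, $\bot$ is a
cautious consequence iff $C\notin\mathcal S$. Suppose that every
$\Delta_{\mathcal S}$ has a replacement with at most $m$ new atoms that
preserves this. By Lemma \ref{lem:compose} again, the $2^{|\mathcal C|}$
replacements have pairwise different sets of profiles with first component
$V$.

All worlds of a state $E$ with $\out(E)=V$ have the $\Sigma$-part $s_0$. So
a replacement has at most $w=2^{2^m}$ such states. There are $2^{2^n-1}$
families of proper subsets of $V$. The number of possible sets of profiles
is therefore at most $(2^{2^n-1}+1)^w\le2^{2^nw}$. It follows that
$w\ge|\mathcal C|/2^n$, and (\ref{eq:fub}) gives
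\[
2^m\ \ge\ N(k-\theta-1)-O(k)\ >\ N(k-2)
\]
for large $k$. Thus $2^{m-k}$ is a power of two greater than $k-2$, so it is
at least $k-1$.
\end{proof}

The two bounds coincide unless $k-1$ is a power of two. Theorem
\ref{thm:dlupper} may be compared with Turner's splitting theorem
\cite{Turner96} and with Amir's interpolation between default extensions
\cite{Amir}. Those results pass on one extension at a time, and they need
the dependence between the two theories to run in one direction. Here the
theories may depend on each other in any way, and a single interpolant
serves all contexts and all extensions. The price is that the interpolant is
a default theory with new atoms, which it uses to record a schedule.

\section{Summary}

In propositional circumscription and default logic, the private vocabulary
of a theory can be compressed to a size that depends only on the number $k$
of shared atoms, without any context noticing. The worst-case size is
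$(1+o(1))k2^k$ for a circumscriptive interpolant that consists of all the
classical consequences, $\Theta(2^k)$ for an arbitrary circumscriptive
interpolant, and $k+\log k+O(1)$ for default logic.

We leave three matters unsettled. The constant in Theorem \ref{thm:free}
lies between $\log3$ and $2$, and the bounds for default logic differ by one
when $k-1$ is a power of two. Our lower bounds for circumscription use
varied shared atoms, and we have not determined the answer when all shared
atoms are minimized. Finally, our default interpolants are not normal
default theories. How many atoms are needed if a normal theory must have a
normal interpolant?

\end{document}
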